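# Minimal Synthesis from Examples with One Input Letter: NP-Completeness and the Exact Approximation Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Kunčak proved that it is NP-complete to decide whether a set of input/output examples is consistent with a total functional non-deterministic Mealy machine of a given size. They left open the case of a one-letter input alphabet. In that case the task is to find a smallest DFA that accepts some given words and accepts exactly one word of each length.

We prove that the problem is NP-complete with one input letter and two output letters, and that the hardness comes with a large gap. If $N$ is the total length of the examples, then for every $\varepsilon>0$ it is NP-hard to tell whether $N^{\varepsilon}$ states suffice or more than $N^{2/3-\varepsilon}$ are needed.

The exponent $2/3$ is optimal: for one input letter, we give a polynomial-time algorithm with approximation ratio $O(N^{2/3+\varepsilon})$. We also show that a single example over these alphabets cannot make the problem NP-hard, unless P = NP.

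## 1 Introduction

A finite set of input/output examples is usually consistent with many string transformations. Hamza and Kunčak [11] proposed to select one with a smallest automaton. Their model, the *functional non-deterministic Mealy machine* (f-NDMM), writes one output letter per input letter. It may guess what to write, provided that each input ends up with at most one accepted output. It is *total* if each input has an output.

The main result of [11] is that the associated decision problem is NP-complete. Its reductions need several input letters: one fixes the shape of the automaton, and the others encode a formula. They also rely on an exact budget of states. This leaves two questions. The first, stated as open in [11], is the complexity for one input letter. The second is how close to the minimum an efficient algorithm can get. We answer the first, and for one input letter we determine the exponent in the second.

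**Complexity.** With one input letter, a machine knows nothing about its input except the length. It can still guess one of several cycles and check the length modulo the size of that cycle. Functionality requires different cycles to accept disjoint sets of lengths, and whether they can do so depends on the common divisors of their sizes. We use this to encode a problem in which each vertex of a graph chooses a small set of primes, and adjacent vertices must share suitable ones. We show that the number of primes per vertex is hard to approximate within any constant. This constant becomes an exponent in the number of states.

**Algorithm.** Examples of length $O(N^{2/3})$ can be stored in a prefix tree, whose width is at most the optimal number of states. There are only $O(N^{1/3})$ longer examples. We separate their lengths by hashing, and fold their periodic parts into cycles.

**Contributions.** We prove the following for one input letter:

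- NP-completeness with two output letters, and NP-hardness of the gap $N^{\varepsilon}$ versus $N^{2/3-\varepsilon}$ (Sections 4 and 5);
- an extension of this hardness to all larger alphabets, and its failure for a single example unless P = NP (Section 6);
- a polynomial-time $O(N^{2/3+\varepsilon})$-approximation (Section 7).

## 2 Notation

We write $|w|$ for the length of a word $w$, and $v^\omega$ for the infinite repetition of a non-empty word $v$. A word has *period* $p\ge1$ if any two of its letters at distance $p$ are equal. A subset of $\mathbb N$ has period $p$ if it is a union of residue classes modulo $p$. Logarithms are in base 2.

The *size* of a DFA is its number of states. DFAs are complete. When we construct one, all transitions that we do not mention lead to a rejecting sink, which we count.

A DFA is *thin* if it accepts at most one word of each length, and *length-complete* if it accepts at least one word of each length.

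## 3 Functional Non-Deterministic Mealy Machines

We use the definitions of [11]. Let $\Sigma$ and $\Gamma$ be the input and output alphabets. A word over $\Sigma\times\Gamma$ is viewed as an input and an output of equal length. An *f-NDMM* is a DFA over $\Sigma\times\Gamma$ that accepts at most one output for each input. It is *total* if it accepts exactly one. It is *consistent* with a finite set $E\subseteq(\Sigma\times\Gamma)^*$ of examples if it accepts all of them.

**Problem 1.** Given $E$, find a smallest total f-NDMM consistent with $E$.

**Problem 2.** Given $E$ and $n$, decide whether some total f-NDMM of size at most $n$ is consistent with $E$.

We assume that no input has two different outputs in $E$, since otherwise there is no solution. We write $\mathrm{opt}(E)$ for the minimum size and $N=\sum_{w\in E}|w|$ for the total length, and assume $N\ge1$.

When $\Sigma=\{a\}$, we omit the input. Then $E$ is a set of words over $\Gamma$ with pairwise distinct lengths, and a total f-NDMM is a thin, length-complete DFA over $\Gamma$.

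**Remark 1.** For one input letter, a solution of size at most $N+2$ is easy to build. Take the prefix tree of $E$, and let $w$ be the longest example. For each length below $|w|$ that does not occur in $E$, accept the prefix of $w$ of that length. Then add a self-loop at the end of $w$, and a sink.

### 3.1 Summary of the Complexity Results

The problem is trivial when $|\Gamma|=1$, and Problem 2 is always in NP [11, Theorem 4]. Table 1 describes the case $|\Gamma|=2$.

| Setting | Hamza and Kunčak [11] | This paper |
|---|---|---|
| Problem 2, one input letter | open | NP-complete (Corollary 1) |
| Problem 2, fixed input alphabet | NP-complete with several letters | NP-complete for every input alphabet (Corollary 2) |
| Problem 2, one input letter, one example | open | not NP-hard unless P = NP (Theorem 2) |
| Problem 1, one input letter, ratio $N^{2/3-\varepsilon}$ | not considered | NP-hard (Corollary 1) |
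| Problem 1, one input letter, ratio $O(N^{2/3+\varepsilon})$ | not considered | polynomial time (Theorem 3) |

*Table 1: Results for two output letters.*

## 4 Preliminaries for the NP-Hardness Proof

Our reduction goes through the following problem.

**Problem 3 (Common Subsets).** An instance consists of a finite set $C$ of *cells*, two disjoint finite sets $X,Y$ of *vertices*, and a non-empty list of *constraints* $(x,y,\mathcal W)$. Here $x\in X$, $y\in Y$, and $\mathcal W$ is a family of non-empty subsets of $C$.

A *solution* is a map $\sigma:X\cup Y\to2^C$ such that, for every constraint, $\sigma(x)\cap\sigma(y)$ contains a member of $\mathcal W$. The goal is to minimize the *width* $\max_o|\sigma(o)|$.

To prove a gap for this problem, we use two published results.

- *The PCP theorem* [1, 2]. There are $\delta>0$ and a polynomial-time map from propositional formulas to 3CNF formulas, with three distinct variables per clause, with the following property. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment falsifies at least a $\delta$ fraction of the resulting clauses.
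- *The parallel repetition theorem* [14]. If a two-prover one-round game has value at most $1-\delta'$, where $\delta'>0$, then its $t$-fold parallel repetition has value at most $c^t$. The constant $c<1$ depends only on $\delta'$ and on the number of possible answers.

The first lemma puts their standard consequence in the form we need.

**Lemma 1.** *For every $\eta>0$ there are finite sets $J,B$ and a polynomial-time algorithm that maps a formula $\varphi$ to non-empty finite sets $U,V$, a map $v:U\times J\to V$, and non-empty sets $\mathcal A(u)\subseteq B^J$ for $u\in U$, such that the following holds.*

1. *If $\varphi$ is satisfiable, there is $g:V\to B$ such that, for each $u$, the map $j\mapsto g(v(u,j))$ belongs to $\mathcal A(u)$.*
2. *If $\varphi$ is unsatisfiable, then for all choices $f_u\in\mathcal A(u)$ and all $g:J\times V\to B$,*
$$\Pr_{u,j}\big[f_u(j)=g(j,v(u,j))\big]\le\eta,$$
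*where $u$ and $j$ are uniform and independent.*

*Proof.* Apply the PCP theorem. Let $U$ be the set of pairs of a clause and one of its variables. Let $J=\{1,2\}$, and let $v(u,1)$ be the clause and $v(u,2)$ the variable. Let $B=\{0,1\}^3\cup\{0,1\}$. A member of $\mathcal A(u)$ consists of a satisfying assignment of the clause and the value it gives to the variable. Property 1 is immediate.

Consider the game in which the first prover receives $u$ and answers $f_u\in\mathcal A(u)$. The second receives $(j,v(u,j))$, and the provers win if it answers $f_u(j)$. The second prover's answers on variables define an assignment, where answers that are not bits are read as 0. Each clause falsified by this assignment occurs in some $u$ for which the second prover's two answers do not form a member of $\mathcal A(u)$. For this $u$, the provers lose on at least one $j$. So the value is at most $1-\delta/6$ when $\varphi$ is unsatisfiable.

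Repeat the game in parallel a constant number of times, until the value is at most $\eta$. This replaces $U,V,J,B$ by Cartesian powers, with $v$ and $\mathcal A$ defined coordinatewise, and preserves property 1. ∎

By averaging, property 2 also holds when $g$ uses independent randomness.

In the next lemma, the cells are arranged in rows, and a satisfying assignment gives a solution with one cell per row. There are $K+1$ types of constraints. If the formula is unsatisfiable, different types almost always need different cells of a row.

**Lemma 2.** *For every integer $K\ge1$ there are a finite set $C$, an integer $k\ge1$, and a polynomial-time map from formulas to instances of Problem 3 with cell set $C$, such that:*

1. *a satisfiable formula gives an instance with a solution of width $k$;*
2. *an unsatisfiable formula gives an instance with no solution of width at most $Kk$.*

*Proof.* Apply Lemma 1 with $\eta=(K+1)^{-5}$. Let $C=(J\times B)^K$ and $k=|J|^K$. The cell $((j_1,b_1),\dots,(j_K,b_K))$ lies in *row* $(j_1,\dots,j_K)$, and $b_i$ is its $i$th *label*. There are $k$ rows. We identify a map in $B^J$ with its graph in $J\times B$.

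Let $X$ and $Y$ be disjoint copies of $U^K$. We create a constraint $(x,y,\mathcal W)$ for every tuple $(s,x,y,j_{s+1},\dots,j_K)$ with $0\le s\le K$ such that
$$y_i=x_i\quad(i\le s),\qquad v(y_i,j_i)=v(x_i,j_i)\quad(i>s).$$
Its family $\mathcal W$ consists of all sets
$$f_1\times\dots\times f_s\times\{(j_{s+1},b_{s+1})\}\times\dots\times\{(j_K,b_K)\}$$
with $f_i\in\mathcal A(x_i)$ and $b_i\in B$. The instance has polynomial size.

(1) Take $g$ from Lemma 1, and put $f_u(j)=g(v(u,j))$. On both copies of $U^K$, define
$$\sigma(u_1,\dots,u_K)=f_{u_1}\times\dots\times f_{u_K}.$$
This set has $k$ cells. In any constraint, $f_{x_i}=f_{y_i}\in\mathcal A(x_i)$ for $i\le s$, and $f_{x_i}(j_i)=f_{y_i}(j_i)$ for $i>s$. So $\sigma$ is a solution.

(2) Suppose that the formula is unsatisfiable and that $\sigma$ is a solution of width at most $Kk$. For every constraint, fix a *witness* $W\in\mathcal W$ contained in $\sigma(x)\cap\sigma(y)$.

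Draw $K$ independent triples $(x_i,j_i,x_i')$ as follows. Choose $x_i\in U$ and $j_i\in J$ uniformly and independently. Then choose $x_i'$ uniformly among the $u$ with $v(u,j_i)=v(x_i,j_i)$. Conditioned on $j_i$, both $x_i$ and $x_i'$ are uniform in $U$. Put
$$x=(x_1,\dots,x_K)\in X,\qquad j=(j_1,\dots,j_K),\qquad y^s=(x_1,\dots,x_s,x'_{s+1},\dots,x'_K)\in Y.$$
Each of $x,y^0,\dots,y^K$, taken alone, is independent of $j$. Let $\Lambda$ be the part of $\sigma(x)$ in row $j$, and let $\Lambda^s$ be the part of $\sigma(y^s)$ in row $j$. Since $j$ is a uniform row,
$$\mathbb E|\Lambda|\le K,\qquad\mathbb E|\Lambda^s|\le K.\tag{1}$$

Let $W^s$ be the witness for the tuple $(s,x,y^s,j_{s+1},\dots,j_K)$. It has exactly one cell $c^s$ in row $j$, and $c^s\in\Lambda\cap\Lambda^s$. In particular, every $\Lambda^s$ is non-empty. We claim that
$$\Pr[c^s\in\Lambda^r]\le\sqrt{K\eta}\qquad\text{for }0\le r<s\le K.\tag{2}$$

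Condition on all triples except the $s$th. The tuple defining $W^s$ involves neither $j_s$ nor $x_s'$, so $W^s$ is now a function of $x_s$ alone. Call its $s$th factor $f_{x_s}\in\mathcal A(x_s)$. The $s$th label of $c^s$ is $f_{x_s}(j_s)$.

Because $r<s$, the set $\Lambda^r$ is now a function of $(j_s,x_s')$ alone. It can therefore be sampled, with the correct conditional distribution, from $(j_s,v(x_s,j_s))$. Let $g$ be the randomized strategy that samples $\Lambda^r$, picks a uniform cell in it, and answers the $s$th label of that cell. Whenever it picks $c^s$, its answer is $f_{x_s}(j_s)$. By Lemma 1, and after removing the conditioning,
$$\mathbb E\left[\frac{\mathbf 1[c^s\in\Lambda^r]}{|\Lambda^r|}\right]\le\eta.$$
The Cauchy–Schwarz inequality and (1) give $\Pr[c^s\in\Lambda^r]^2\le\eta\,\mathbb E|\Lambda^r|\le K\eta$, which proves (2).

If $c^r=c^s$, then $c^s\in\Lambda^r$. The number of distinct cells among $c^0,\dots,c^K$ is at least $K+1$ minus the number of pairs $r<s$ with $c^r=c^s$. Hence
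$$\mathbb E|\Lambda|\ge K+1-\binom{K+1}{2}\sqrt{K\eta}>K,$$
contradicting (1). ∎

## 5 NP-Hardness of the Minimization Problem with One Input Letter

We now represent each cell by a prime. The set $\sigma(o)$ will consist of the cells whose primes divide the length of a cycle associated with the vertex $o$.

**Theorem 1.** *Let $\Sigma=\{a\}$ and $\Gamma=\{0,1\}$. For every $0<\varepsilon<1/3$, it is NP-hard to distinguish the sets $E$ with $\mathrm{opt}(E)\le N^\varepsilon$ from those with $\mathrm{opt}(E)>N^{2/3-\varepsilon}$. In the second case, the reduction gives the lower bound for all thin DFAs accepting $E$, whether or not they are length-complete.*

*Proof.* Fix an integer $K\ge4/\varepsilon$, and apply Lemma 2 with $2K$ in place of $K$. We obtain an instance of Problem 3 which either has a solution of width $k$ or has none of width at most $2Kk$. The numbers $k$ and $d=|C|$ are constants. Let $M$ be the number of vertices plus the number of constraints.

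Let $\lambda\ge\max(d,3)$ be the least integer with $2^\lambda\ge M(8\lambda)^d$, and put
$$T=2^\lambda,\qquad R=T^{Kk}.$$
Both are polynomial in $M$. By Bertrand's postulate, we can find distinct primes $p_c$, for $c\in C$, with $T<p_c<2^dT\le T^2$. We write residues modulo these primes with $2\lambda$ bits.

*Tests.* A *test* $\tau$ consists of:

- a constraint $(x,y,\mathcal W)$;
- a set $S\subseteq C$ that contains no member of $\mathcal W$;
- for each $c\in C\setminus S$, one of the $2\lambda$ bit positions and a bit value.

The number $Q$ of tests satisfies $1\le Q\le M2^d(4\lambda)^d\le T$. We identify the tests with $0,\dots,Q-1$.

Let $Z_\tau(x)$ be the set of $z\in\{0,1,\dots,R-1\}$ such that, for every $c\notin S$, the chosen bit of $z\bmod p_c$ has the chosen value. Let $Z_\tau(y)$ be the set of $z\in\{R,2R,\dots,R^2\}$ such that, for every $c\notin S$, that bit has the opposite value. These sets have two properties.

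- **(A)** If $z\in Z_\tau(x)$ and $z'\in Z_\tau(y)$, then $z\not\equiv z'\pmod{p_c}$ for every $c\notin S$.
- **(B)** Fix a constraint $(x,y,\mathcal W)$ and a set $S$ containing no member of $\mathcal W$. Suppose that $1\le g\le R^2$ and that no $p_c$ with $c\notin S$ divides $g$. Then there are a test $\tau$ for this constraint, $z\in Z_\tau(x)$ and $z'\in Z_\tau(y)$ with $z'-z=g$.

Property (A) holds by definition. For (B), take $z'=R\lceil g/R\rceil$ and $z=z'-g$. For each $c\notin S$, their residues modulo $p_c$ differ in some bit. Choose that position, and the value it has for $z$.

*Examples.* There are at most $2T$ vertices and tests in total. Give each such object $o$ its own binary word $\langle o\rangle$ of length $h=\lambda+1$. Put
$$\ell(\tau,z)=Q(z+2R^2)+\tau.$$
Since $h\le T\le R$, we have $\ell(\tau,z)\ge h+R^2$. For every test $\tau$, each of its two vertices $o$, and every $z\in Z_\tau(o)$, put in $E$ the word
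$$\langle o\rangle\,0^{\ell(\tau,z)-h}.$$
We call it an *example of $o$*. Its length determines $\tau$ and $z$, and hence $o$, because $z<R$ exactly when $o\in X$. So the examples have distinct lengths.

There are at most $2RQ$ examples, each of length at most $4QR^2$. There is at least one, by (B) with $S=\emptyset$ and $g=1$. Therefore
$$R^2\le N\le8Q^2R^3\le T^3R^3\le R^{3+3/K}.\tag{3}$$
The set $E$ can be computed in polynomial time.

*A solution of width $k$ gives a small automaton.* Let $\sigma$ be such a solution. For each vertex $o$, put $m_o=Q\prod_{c\in\sigma(o)}p_c$. Let $P_o\subseteq\mathbb N$ be the set of numbers congruent modulo $m_o$ to the length of some example of $o$.

We first show that these sets are pairwise disjoint. Suppose that, for distinct vertices $o,o'$, one number is congruent to an example length $\ell(\tau,z)$ of $o$ modulo $m_o$, and to an example length $\ell(\tau',z')$ of $o'$ modulo $m_{o'}$. Reducing modulo $Q$ gives $\tau=\tau'$, so $o$ and $o'$ are the two vertices of $\tau$. The set $\sigma(o)\cap\sigma(o')$ contains a member of $\mathcal W$, whereas the set $S$ of $\tau$ does not. Thus there is $c\in(\sigma(o)\cap\sigma(o'))\setminus S$. Reducing modulo $Qp_c$ gives $z\equiv z'\pmod{p_c}$, contradicting (A).

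For a test $\tau$ with vertices $x,y$, let
$$P_\tau=\{\ell\in\mathbb N:\ell\equiv\tau\pmod Q\}\setminus(P_x\cup P_y).$$
This set has period $m_\tau=Q\prod_{c\in\sigma(x)\cup\sigma(y)}p_c$. For a vertex $o$ other than $x$ and $y$, the set $P_o$ does not meet the class of $\tau$ modulo $Q$. So the sets $P_o$, where $o$ ranges over all vertices and tests, partition $\mathbb N$. All the periods $m_o$ are at most $T^{4k+1}$.

Build a binary tree that reads the first $h$ letters. At the state reached by $\langle o\rangle$, start a cycle of $m_o$ transitions labeled 0. Choose its accepting states so that $\langle o\rangle0^{\ell-h}$ is accepted exactly when $\ell\in P_o$. Inside the tree, accept $0^\ell$ for $\ell<h$. This DFA accepts $E$ and exactly one word of each length. By (3), its size, including the sink, is at most
$$2T+2T\cdot T^{4k+1}\le T^{7k}=R^{7/K}\le N^\varepsilon.$$

*A thin automaton of size at most $R^2$ gives a solution of width at most $2Kk$.* Let $A$ be such an automaton accepting $E$. For each vertex $o$, the sequence of states reached by $\langle o\rangle0^i$ is periodic for $i\ge R^2$, with some period $m_o\le R^2$. So if $o$ has an example of length $\ell$, then $A$ accepts a word beginning with $\langle o\rangle$ of every length in $\ell+m_o\mathbb N$.

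Put $\sigma(o)=\{c:p_c\text{ divides }m_o\}$. Since $T^{|\sigma(o)|}\le m_o\le T^{2Kk}$, we have $|\sigma(o)|\le2Kk$.

Suppose that $\sigma$ violates a constraint $(x,y,\mathcal W)$. Then (B) applies to $S=\sigma(x)\cap\sigma(y)$ and $g=\gcd(m_x,m_y)$. It gives an example of $x$ of some length $\ell$, and an example of $y$ of length $\ell'=\ell+Qg$. Since $\ell\equiv\ell'\pmod g$, the progressions $\ell+m_x\mathbb N$ and $\ell'+m_y\mathbb N$ intersect. Thus $A$ accepts two words of the same length, one beginning with $\langle x\rangle$ and one with $\langle y\rangle$. This contradicts thinness, so $\sigma$ is a solution.

Consequently, if there is no solution of width at most $2Kk$, every thin DFA accepting $E$ has more than $R^2$ states. By (3),
$$R^2\ge N^{2/(3+3/K)}\ge N^{2/3-\varepsilon}.\qquad∎$$

**Corollary 1.** *For $|\Sigma|=1$ and $|\Gamma|=2$, Problem 2 is NP-complete. Moreover, let $c\ge1$ and $0<\delta\le2/3$ be constants. Unless P = NP, no polynomial-time algorithm always returns a consistent total f-NDMM of size at most $\mathrm{opt}(E)^c\,N^{2/3-\delta}$.*

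*Proof.* Membership in NP is proved in [11]. For hardness, use the reduction above with $n=R^2$, noting that $R^{7/K}\le R^2$. For the second statement, choose $\varepsilon<\delta/(c+1)$. When $\mathrm{opt}(E)\le N^\varepsilon$, such an algorithm returns at most $N^{2/3-\varepsilon}$ states, so it distinguishes the two cases of Theorem 1. ∎

## 6 Other Variants

### 6.1 Larger Alphabets

**Corollary 2.** *The gap hardness of Theorem 1 and both statements of Corollary 1 hold for all fixed alphabets with $|\Sigma|\ge1$ and $|\Gamma|\ge2$.*

*Proof.* Use the same examples, over letters $a\in\Sigma$ and $0,1\in\Gamma$. The small automaton extends without new states: treat every input letter as $a$, and send the other output letters to the sink. Conversely, keeping only the transitions labeled $(a,0)$ and $(a,1)$ in a consistent f-NDMM gives a thin DFA accepting $E$. ∎

### 6.2 One Input Letter and One Example

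With several input letters, one example already makes the problem NP-hard [11]. We show that this feature cannot be kept in Corollary 1. The last step of the proof is the pruning argument for sparse sets due to Berman and Fortune [3, 7].

**Theorem 2.** *If Problem 2 with $|\Sigma|=1$, $|\Gamma|=2$ and $|E|=1$ is NP-hard under polynomial-time many-one reductions, then P = NP.*

*Proof.* The *shape* of a run records its length $\ell$, which positions carry the same state, and which steps use the same transition. We first show that accepting runs of thin DFAs have few shapes. In a thin DFA, two paths with the same length and the same endpoints are equal, provided that the endpoints lie on an accepting run. Otherwise they would extend to two accepted words of the same length.

If an accepting run repeats no state, its shape is determined by $\ell$. Otherwise, let $i_0$ and $i_1$ be the first and last positions whose states occur more than once, and let $\mu$ be the path between them. Let $\alpha$ be the closed path from position $i_0$ to the next occurrence of its state $q$. Let $\beta$ be a non-empty closed path ending at position $i_1$. Then $\alpha^{|\beta|}\mu=\mu\beta^{|\alpha|}$, so $\mu$ is a prefix of $\alpha^\omega$.

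Moreover, $\alpha$ is a simple cycle. If it were not, an inner loop and a rotation of $\alpha$ would be closed paths at the same state. They would have powers of equal length, only one of which visits $q$. Hence the shape is determined by $(\ell,i_0,i_1,|\alpha|)$. We can thus list polynomially many candidate shapes for each $\ell$.

A *query* is a candidate shape together with a bound $n\le\ell+2$. Larger bounds are unnecessary by Remark 1. The query is *positive* if some thin, length-complete DFA over $\{0,1\}$ of size at most $n$ has an accepting run of that shape.

A word $w$ of length $\ell$ *fits* a shape if any two steps leaving the same state carry the same letter of $w$ exactly when they use the same transition. In that case, a run of this shape can be made to read $w$ by exchanging the two outgoing labels at suitable states. These exchanges preserve the number of accepted words of each length. Also, a word always fits the shape of its own run. So $(\{w\},n)$ is a yes-instance exactly when $w$ fits the shape of a positive query with bound $\min(n,\ell+2)$.

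A reduction from SAT therefore assigns to each formula $\psi$ a polynomial-time computable set $G(\psi)$ of queries, which contains a positive query exactly when $\psi$ is satisfiable. For a given $\varphi$, all formulas obtained by substituting truth values for variables draw their queries from one pool of polynomial size.

Search the tree of these substitutions depth first, stopping at a satisfying assignment. Maintain a set $F$ of queries known to be negative. Discard a node $\psi$ if $G(\psi)\subseteq F$. When the search at a node that was not discarded fails, add $G(\psi)$ to $F$.

Each leaf of the tree of visited, non-discarded nodes either ends the search or adds a new query to $F$. That tree therefore has polynomially many leaves, and its depth is at most the number of variables. So the search decides SAT in polynomial time. ∎

## 7 Algorithm for Approximating the Minimization Problem

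We need two lemmas. The first records standard properties of thin regular languages (compare [12]).

**Lemma 3.** *Let $A$ be a thin DFA of size $n$.*

1. *For each $i$, at most $n$ words of length $i$ are prefixes of accepted words.*
2. *If $A$ accepts $w$ and $|w|\ge2n$, then deleting the first $n$ and the last $n$ letters of $w$ leaves a word with a period at most $n$.*

*Proof.* (1) If two such prefixes reached the same state, a common continuation would give two accepted words of the same length.

(2) A state repeats within the first $n$ steps of the run, and a state repeats within the last $n$ steps. So $w=\alpha v\mu v'\beta$, where $|\alpha v|\le n$, $|v'\beta|\le n$, and $v,v'$ label non-empty loops. The accepted words $\alpha v^{|v'|}\mu\beta$ and $\alpha\mu(v')^{|v|}\beta$ have the same length, so they are equal. Thus $\mu$ is a prefix of $v^{|v'|}\mu$, and hence of $v^\omega$. ∎

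The second lemma gives each example its own modulus. Only the examples that are hard to separate from the others receive a large one, so the *sum* of the moduli is nearly quadratic in their number.

**Lemma 4.** *Fix $\varepsilon>0$. Given distinct integers $\ell_1,\dots,\ell_e\in[0,N]$, one can compute, in time polynomial in $N$, positive integers $q_1,\dots,q_e$ such that:*

1. *of any two of them, one divides the other;*
2. *the residue classes $\ell_i\bmod q_i$ are pairwise disjoint;*
3. *$\sum_iq_i=O(e^2N^\varepsilon)$.*

*Proof.* Fix an integer $b>1/\varepsilon$ and put $\rho=\lceil N^{1/b}\rceil$. By the prime number theorem, for large $N$ the interval $(\rho,2\rho]$ contains at least $b+\rho/\log N$ primes. For the finitely many other $N$, take every $q_i=N+1$.

We choose $b$ distinct primes in this interval, one at a time. Let $M_s$ be the product of the first $s$. Let $P_s$ be the number of ordered pairs $i\ne j$ with $\ell_i\equiv\ell_j\pmod{M_s}$. At each step, choose the unused prime that minimizes $P_s$. A non-zero difference $\ell_i-\ell_j$ has fewer than $b$ prime divisors above $\rho$. Averaging over the unused primes gives
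$$P_s\le P_{s-1}\frac{b\log N}{\rho},\qquad\text{and so}\qquad P_s\le e^2\left(\frac{b\log N}{\rho}\right)^s.$$

Let $q_i=M_s$ for the least $s\ge1$ such that no other $\ell_j$ is congruent to $\ell_i$ modulo $M_s$. Such an $s$ exists because $M_b>N$. Property 1 is clear. If $q_i$ divides $q_j$ and the two classes meet, then $\ell_i\equiv\ell_j\pmod{q_i}$, so $i=j$. This proves property 2.

The modulus $M_1$ is used at most $e$ times. For $s\ge2$, the modulus $M_s$ is used at most $P_{s-1}$ times. Therefore
$$\sum_iq_i\le\sum_{s=1}^be^2\left(\frac{b\log N}{\rho}\right)^{s-1}(2\rho)^s=O\big(e^2\rho(\log N)^{b-1}\big)=O(e^2N^\varepsilon).\qquad∎$$

**Theorem 3.** *Let $|\Sigma|=1$, and let $\Gamma$ be arbitrary. For every $\varepsilon>0$, a polynomial-time algorithm returns a total f-NDMM consistent with $E$ of size $O(\mathrm{opt}(E)\,N^{2/3+\varepsilon})$.*

*Proof.* We may assume that $0,1\in\Gamma$. Put $t=\lceil N^{1/3}\rceil$ and $n=\mathrm{opt}(E)$. The algorithm does not know $n$. It attempts the construction below, and returns the smaller of the result and the automaton of Remark 1. If the attempt fails, it returns the latter.

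When $n>t$, Remark 1 already gives the required ratio. So it suffices to show that the construction is correct whenever it succeeds, and that it succeeds and is small when $n\le t$.

*Step 1: short and long examples.* At most $N/t^2\le t$ examples have length at least $t^2$. So one of the $t+1$ intervals $[D,D+t)$, for $D=3t^2,3t^2+t,\dots,4t^2$, contains no example length. Fix such a $D$. Call an example *short* if its length is less than $D$, and *long* otherwise. There are at most $t$ long examples, each of length at least $D+t$. The *head* of a long example is its prefix of length $D$.

*Step 2: periods.* For each head $\pi$, let $\pi'$ be $\pi$ without its first $t$ letters. Let $p_\pi$ be the least period of $\pi'$, and let $v_\pi$ consist of the last $p_\pi$ letters of $\pi$. Check that every long example with head $\pi$, after deleting its last $t$ letters, is a prefix of $\pi v_\pi^\omega$. If not, the attempt fails.

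Suppose that $n\le t$, and let $w$ have head $\pi$. By Lemma 3, deleting the first and last $t$ letters of $w$ leaves a word $w'$ with a period $m\le n$. This word begins with $\pi'$, so $p_\pi\le m$. The theorem of Fine and Wilf [6] says that a word with periods $p,m$ and length at least $p+m$ has period $\gcd(p,m)$. Since $|\pi'|\ge2t$, it follows that $p_\pi$ divides $m$. The first $m$ letters of $w'$ are then a power of its first $p_\pi$ letters, so $w'$ has period $p_\pi$. Thus the check succeeds, and $p_\pi\le n$.

*Step 3: moduli.* Apply Lemma 4 to the lengths of the long examples, obtaining a modulus $q_w$ for each long $w$. For a head $\pi$, let $q_\pi$ be the largest $q_w$ among the examples with that head, and put $m_\pi=p_\pi q_\pi$. For $w$ with head $\pi$, define
$$L_w=\{\ell\in\mathbb N:\ell\equiv|w|\pmod{q_\pi}\},\qquad L'_w=\{\ell\in\mathbb N:\ell\equiv|w|\pmod{m_\pi}\}.$$
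We have $L'_w\subseteq L_w$. The sets $L_w$ are pairwise disjoint, because $q_w$ divides $q_\pi$.

*Step 4: accepting the examples.* Build the tree of all prefixes of examples up to length $D$, and accept the short examples. At each head $\pi$, start a cycle of length $m_\pi$ labeled $v_\pi^{q_\pi}$.

Write each long example as $w=\pi\mu\beta$, where $\pi$ is its head and $\mu$ is the longest possible prefix of $v_\pi^\omega$. By Step 2, $|\beta|\le t$. From the state reached by $\pi\mu$, add a path labeled $\beta$ and make its end accepting. Paths added at the same state share their common prefixes. By the maximality of $\mu$, the automaton remains deterministic.

The words reaching this accepting state are the words $\pi\mu'\beta$ in which $\mu'$ is a prefix of $v_\pi^\omega$ and $|\mu'|\equiv|\mu|\pmod{m_\pi}$. Their lengths are distinct and lie in $L'_w\cap[D,\infty)$. The shortest has length less than $D+t+m_\pi$, so every length in $L'_w\cap[D+t,\infty)$ occurs. The automaton built so far therefore accepts $E$ and is thin.

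*Step 5: accepting the missing lengths.* Define
$$H_0=\mathbb N\setminus\bigcup_wL_w,\qquad H_\pi=\bigcup_{w\text{ with head }\pi}(L_w\setminus L'_w).$$
These sets are pairwise disjoint. From $D+t$ onward, their union is exactly the set of missing lengths. The set $H_\pi$ has period $m_\pi$. The set $H_0$ has period $\max_wq_w$, or period 1 if there is no long example.

Assign to each of these sets a distinct binary word of length $D$ that is not a head. This is possible because $2^D\ge2t+1$. Extend each word by $0^t$ and insert it into the tree. At its end, start a cycle of 0s whose length is the period of the set, and accept on this cycle exactly the lengths in the set.

Finally, for each length below $D+t$ that is still missing, accept at the node of that depth on the path for $H_0$. Exactly one word reaches such a node. The resulting DFA is thin, length-complete, and consistent with $E$. All five steps take polynomial time.

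*Size when $n\le t$.* By Lemma 3, the tree of Step 4 has at most $n(D+1)$ nodes, and there are at most $n$ heads. The paths labeled $\beta$ add at most $t^2$ states. The paths of Step 5 add at most $(n+1)(D+t)$. Since $p_\pi\le n$, all cycles together have at most
$$2\sum_\pi p_\pi q_\pi+\sum_wq_w+1\le3n\sum_wq_w+1=O(nt^2N^\varepsilon)$$
states. As $D\le4t^2$, the total is $O(nN^{2/3+\varepsilon})$. ∎

## 8 Related Work

The closest work is that of Hamza and Kunčak [11]. The synthesis problem, its membership in NP, and the reformulation of the one-letter case through thin and length-complete languages are theirs. They prove NP-hardness for a fixed number of states, for fixed alphabets, and for layered machines. Their summary table lists three input letters for the fixed-alphabet result, while the reduction in the appendix of their arXiv version uses four. We are not aware of a later resolution of the one-letter case.

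Gold [9] proved that finding a minimal consistent deterministic machine is NP-hard. For DFAs consistent with positive and negative examples, Pitt and Warmuth [13] ruled out size $\mathrm{opt}^c$ for every constant $c$, unless P = NP. Chalermsook, Laekhanukit and Nanongkai [4] obtained the gap $N^\varepsilon$ versus $N^{1-\varepsilon}$ for that problem. Recently, Dumitru, Yoshinaka and Shinohara [17] proved hardness for deterministic Moore and Mealy machines given a single binary run, and inapproximability given several runs.

All of these results use at least two input letters. With one input letter, a deterministic Mealy machine only produces prefixes of one ultimately periodic word, and a smallest consistent machine is found by trying every preperiod and period. The hardness in Theorem 1 thus comes from non-determinism. Theorem 3 shows that the gap of [4] cannot hold in our setting unless P = NP. Gramlich and Herrmann [10] study the learning of unary acceptors, where an example is a length labeled as accepted or rejected, rather than an output word.

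Several of our tools have well-known origins. Encoding choices by residues modulo primes in unary automata goes back to Stockmeyer and Meyer [16]. The $K+1$ types of constraints in Lemma 2 are modeled on the layers of the multilayered PCP of Dinur, Guruswami, Khot and Regev [5]. The two ranges for $z$ in Theorem 1 are Shanks's baby steps and giant steps [15]. Lemma 4 follows the idea of rehashing colliding keys, as in the hashing scheme of Fredman, Komlós and Szemerédi [8]. The structure of thin regular languages was studied by Păun and Salomaa [12].

## 9 Conclusions

Deciding whether a small total f-NDMM is consistent with given examples is NP-complete for every fixed pair of alphabets with at least two output letters. For one input letter, the threshold exponent for polynomial-time approximation is exactly $2/3$, assuming P ≠ NP. The lower bound holds even when the optimum is at most $N^\varepsilon$.

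Two questions remain. Theorem 2 does not give a polynomial-time algorithm for one input letter and one example, and we do not know whether there is one. Also, Theorem 3 is specific to one input letter, so our results do not determine the approximation exponent for larger input alphabets.
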